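# A short proof of strong convergence for a slowly damped primal-dual dynamical system with Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Hu and Fang proved that the trajectories of a slowly damped, Tikhonov regularized primal-dual system converge strongly to the minimal norm saddle point of a linearly constrained convex problem, and they obtained convergence rates. We give a short, self-contained proof of their theorem. To estimate the trajectory at time $T$, we center the energy at the regularized saddle point for that time and keep this point fixed. The regularization path is then never differentiated, and one differential inequality with constant coefficients treats all parameter regimes. The argument also gives a wider parameter range and, in one regime, faster rates.

**Keywords:** Linearly constrained convex optimization; Primal-dual dynamical system; Tikhonov regularization; Slow damping; Strong convergence; Minimal norm solution.

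## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces, and give $\mathcal X\times\mathcal Y$ the product inner product. For a convex $C^1$ function $f:\mathcal X\to\mathbb R$, a bounded linear operator $A:\mathcal X\to\mathcal Y$ and $b\in\mathcal Y$, we study the problem
$$
\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad Ax=b, \tag{1}
$$
whose Lagrangian is $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$.

In the absence of constraints, a standard continuous model for minimizing $f$ is
$$
\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0 .
$$
For $\epsilon\equiv0$, it includes the heavy ball system of Polyak [1] ($q=0$) and the system of Su et al. [2] ($q=1$). Attouch and Czarnecki [3] showed for $q=0$ that a slowly vanishing $\epsilon(t)$ selects the minimizer of least norm. Attouch et al. [4] and László [5] obtained strong convergence with rates for $0<q<1$, by comparing $x(t)$ with the moving minimizer of $f+\frac{\epsilon(t)}2\|\cdot\|^2$.

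For problem (1), Zeng et al. [6] introduced a system with inertia in both variables, and He et al. [7] one with inertia in the primal variable only. Chbani et al. [8] added Tikhonov terms to both equations of a system of the second kind. Zhu, Hu and Fang [9] extended that model to
$$
\begin{cases}
\ddot x(t)+\dfrac{\alpha}{t^q}\dot x(t)+t^s\Big(\nabla f(x(t))+A^*\lambda(t)+\dfrac{c}{t^p}x(t)\Big)=0,\\[2mm]
\dot\lambda(t)=t^{q+s}\Big(A\big(x(t)+\theta t^q\dot x(t)\big)-b-\dfrac{c}{t^p}\lambda(t)\Big),
\end{cases}\qquad t\ge t_0>0. \tag{2}
$$
Their main result [9, Theorem 3.1] is restated in full as Corollary 3.1 below. For $0<p<1-q$ and $p-q-1<s<1-3q$, it gives strong convergence to the minimal norm saddle point of $\mathcal L$. It also gives rates for the residuals and for the distance to the path $(x_t,\lambda_t)$ of regularized saddle points. The proof differentiates an energy centered at this moving point. It therefore needs the derivatives of the path and of the saddle value, which are taken from [8], and must balance the error terms that they produce.

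More recently, Ma et al. [10] studied a generalization of the case $\theta=1$ with implicit Hessian damping, again by differentiating the path and the saddle value. Li and Xiao [11] and Li et al. [12] center their energies at the minimal norm solution itself. They treat, respectively, a finite-dimensional system without dual regularization and the unconstrained system. Such an energy does not measure the distance to the path, which the theorem of [9] requires.

We instead fix a terminal time $T$ and center the energy at $(x_T,\lambda_T)$ for all $t\le T$. Freezing the regularization parameter is a classical device in the theory of continuous regularization methods; see, e.g., Alber and Ryazantseva [13]. The shape of our energy comes from [9], with a Bregman distance in place of the Lagrangian gap. Combining these ingredients gives the following contributions.

**(a)** We prove the whole of [9, Theorem 3.1] from one energy computation and one integration. The proof uses no regularity of the path, and the energy estimate needs no distinction of cases.

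**(b)** The same estimate removes the condition $p<1-q$, relaxes $s<1-3q$ to $s<1+p-3q$, and improves the rates in part (ii) of that theorem. It also implies the two refinements [9, Theorems 3.2 and 3.3], without the integral lemmas used there for the second of them.

Section 2 fixes the notation and proves the classical facts that we need about the path. Section 3 contains the convergence proof and the comparison with [9]. Section 4 concludes.

## 2. Preliminary results

We work under the following hypotheses, which are those of [9] without the bound $p<1-q$.

**Assumption 2.1.** The function $f$ is convex and continuously differentiable, $A$ is linear and bounded, the set $\Omega$ of saddle points of $\mathcal L$ is nonempty, and
$$
\alpha>0,\qquad \theta>\frac1\alpha,\qquad 0\le q<1,\qquad p>0,\qquad c>0 .
$$

By a solution of (2) we mean a pair $x\in C^2$, $\lambda\in C^1$ that satisfies (2) on $[t_0,+\infty)$. The closed convex set $\Omega$ is the zero set of the continuous monotone operator
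$$
M(x,\lambda)=\big(\nabla f(x)+A^*\lambda,\ b-Ax\big).
$$
Let $z^*=(x^*,\lambda^*)$ be its element of minimal norm. Put
$$
\epsilon(t)=\frac c{t^p},\qquad \mathcal L_t(x,\lambda)=\mathcal L(x,\lambda)+\frac{\epsilon(t)}2\big(\|x\|^2-\|\lambda\|^2\big).
$$
A pair $z_t=(x_t,\lambda_t)$ is a saddle point of $\mathcal L_t$ exactly when $M(z_t)=-\epsilon(t)z_t$, that is,
$$
\nabla f(x_t)+A^*\lambda_t+\epsilon(t)x_t=0,\qquad Ax_t-b=\epsilon(t)\lambda_t. \tag{3}
$$
The next lemma is classical (cf. [14, Theorem 23.44]). We include the usual proof, based on Minty's argument.

**Lemma 2.1.** *For each $t\ge t_0$, system (3) has a unique solution $z_t$. Moreover,*
$$
f(x_t)\le f(x^*)+\frac{\epsilon(t)}2\|x^*\|^2,\qquad \|z_t\|\le\|z^*\|,\qquad \lim_{t\to+\infty}\|z_t-z^*\|=0 .
$$

*Proof.* After elimination of $\lambda_t$, system (3) says that $x_t$ minimizes the continuous strongly convex function
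$$
x\mapsto f(x)+\frac1{2\epsilon(t)}\|Ax-b\|^2+\frac{\epsilon(t)}2\|x\|^2 .
$$
This gives existence and uniqueness. Comparing the values at $x_t$ and $x^*$ gives the first inequality.

By monotonicity,
$$
\langle M(z)+\epsilon(t)z_t,\ z-z_t\rangle\ge0\qquad\text{for all } z\in\mathcal X\times\mathcal Y. \tag{4}
$$
The choice $z=z^*$ yields $\|z_t\|^2\le\langle z_t,z^*\rangle$. Hence $\|z_t\|\le\|z^*\|$ and $\|z_t-z^*\|^2\le\langle z^*,z^*-z_t\rangle$. It thus suffices to show that every weak sequential cluster point $\bar z$ of $z_t$, as $t\to+\infty$, equals $z^*$.

Passing to the limit in (4) gives $\langle M(z),z-\bar z\rangle\ge0$ for all $z$. Take $z=\bar z-\tau M(\bar z)$, divide by $\tau$ and let $\tau\downarrow0$ to obtain $M(\bar z)=0$. Since $\|\bar z\|\le\|z^*\|$, we conclude that $\bar z=z^*$. ∎

## 3. Convergence analysis

All the rates will be expressed through the exponents
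$$
r=\max\{q,\ p-q-s\},\qquad \gamma=1+p-q-s-2r=\min\{1+q+s-p,\ 1+p-3q-s\}. \tag{5}
$$

Let $(x,\lambda)$ be a solution of (2), and fix $T\ge t_0$. For $t\in[t_0,T]$, set
$$
u=x(t)-x_T,\qquad v=\theta t^q\dot x(t),\qquad \mu=\lambda(t)-\lambda_T,
$$
$$
G=f(x(t))-f(x_T)-\langle\nabla f(x_T),u\rangle+\frac{\epsilon(t)}2\|u\|^2\ \ge\ \frac{\epsilon(t)}2\|u\|^2 .
$$
With $m=\alpha\theta-1>0$, define the energy
$$
\mathcal E_T(t)=\theta^2t^{2q+s}G+\frac12\|u+v\|^2+\frac m2\|u\|^2+\frac\theta2\|\mu\|^2 .
$$
Since $m>0$, we have
$$
\mathcal E_T(t)\asymp t^{2q+s}G+\|u\|^2+\|v\|^2+\|\mu\|^2, \tag{6}
$$
meaning that each side is bounded by a multiple of the other, with constants depending only on $\alpha$ and $\theta$.

Below, dots denote derivatives in $t$ with $T$ fixed. The letter $C$ denotes positive constants that are independent of both $t$ and $T$.

**Lemma 3.1.** *Under Assumption 2.1, there are constants $K,C>0$ such that, whenever $\max\{t_0,1\}\le t\le T$,*
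$$
\dot{\mathcal E}_T(t)\le-\Big(\frac{2K}{t^r}-\frac Ct\Big)\mathcal E_T(t)+C\,\frac{(T-t)^2}{t^{2\gamma+3r}} . \tag{7}
$$

*Proof.* Write $\epsilon=\epsilon(t)$, $\delta=\epsilon(t)-\epsilon(T)$ and $g=\nabla f(x(t))-\nabla f(x_T)+\epsilon u$. As $f$ is convex and $\dot\epsilon\le0$,
$$
\langle g,u\rangle\ge G+\frac\epsilon2\|u\|^2,\qquad \dot G\le\langle g,\dot x\rangle . \tag{8}
$$
Using (3) at time $T$, we rewrite (2) as
$$
\begin{aligned}
\dot u+\dot v&=-m\dot x+\frac qt\,v-\theta t^{q+s}\big(g+A^*\mu+\delta x_T\big),\\
\dot\mu&=t^{q+s}\big(A(u+v)-\epsilon\mu-\delta\lambda_T\big).
\end{aligned}
$$
Since $\dot u=\dot x=v/(\theta t^q)$, it follows that
$$
\begin{aligned}
\frac d{dt}\big(\theta^2t^{2q+s}G\big)&\le(2q+s)\theta^2t^{2q+s-1}G+\theta t^{q+s}\langle g,v\rangle,\\
\frac d{dt}\Big(\frac12\|u+v\|^2+\frac m2\|u\|^2\Big)&=-\frac m{\theta t^q}\|v\|^2+\frac qt\langle u+v,v\rangle-\theta t^{q+s}\langle u+v,\ g+A^*\mu+\delta x_T\rangle,\\
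\frac d{dt}\Big(\frac\theta2\|\mu\|^2\Big)&=\theta t^{q+s}\langle\mu,\ A(u+v)-\epsilon\mu-\delta\lambda_T\rangle .
\end{aligned}
$$
When these lines are added, the terms containing $A$ cancel, as do those containing $\langle g,v\rangle$. What remains is $\dot{\mathcal E}_T\le-D+R+P$, where
$$
\begin{aligned}
D&=\theta t^{q+s}\big(\langle g,u\rangle+\epsilon\|\mu\|^2\big)+\frac m{\theta t^q}\|v\|^2,\\
R&=\frac1t\Big((2q+s)\theta^2t^{2q+s}G+q\langle u+v,v\rangle\Big),\\
P&=-\theta t^{q+s}\delta\,\big\langle(u+v,\mu),\ z_T\big\rangle .
\end{aligned}
$$

By (6), $R\le C\mathcal E_T/t$. By (8), (6) and the definition of $r$, there is $K>0$, depending only on $\alpha,\theta,c$, such that for $t\ge1$
$$
D\ge\frac1{t^q}\Big(\theta t^{2q+s}G+\frac m\theta\|v\|^2\Big)+\frac{c\theta}{t^{p-q-s}}\Big(\frac12\|u\|^2+\|\mu\|^2\Big)\ge\frac{3K}{t^r}\,\mathcal E_T .
$$
Finally, $\|z_T\|\le\|z^*\|$, and the mean value theorem gives $0\le\delta\le cp\,t^{-p-1}(T-t)$. Since $1+p-q-s=\gamma+2r$, Young's inequality yields
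$$
P\le C\,\frac{T-t}{t^{\gamma+2r}}\sqrt{\mathcal E_T}\le\frac K{t^r}\,\mathcal E_T+\frac{C^2}{4K}\,\frac{(T-t)^2}{t^{2\gamma+3r}} .
$$
The three bounds together give (7). ∎

The main result follows by integrating (7) up to $t=T$. To state it, we denote the regularized gap and the primal-dual gap by
$$
\Delta(t)=\mathcal L_t(x(t),\lambda_t)-\mathcal L_t(x_t,\lambda_t)\ge0,\qquad \Gamma(t)=\mathcal L(x(t),\lambda^*)-\mathcal L(x^*,\lambda^*)\ge0 .
$$

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $p-q-1<s<1+p-3q$, which means that $\gamma>0$. Then every solution $(x(t),\lambda(t))$ of (2) converges strongly to $(x^*,\lambda^*)$. Moreover, as $t\to+\infty$,*
$$
\|x(t)-x_t\|^2+\|\lambda(t)-\lambda_t\|^2+t^{2q}\|\dot x(t)\|^2+t^{2q+s}\Delta(t)=\mathcal O\big(t^{-2\gamma}\big), \tag{9}
$$
$$
\|Ax(t)-b\|+|f(x(t))-f(x^*)|+\Gamma(t)=\mathcal O\big(t^{-p}+t^{-\gamma}\big). \tag{10}
$$

*Proof.* The hypotheses give $0\le r<1$. With $K$ and $C$ as in (7), we can therefore fix $t_1\ge\max\{t_0,1\}$, independent of $T$, such that $(C+2\gamma+3r)/t\le K/t^r$ for all $t\ge t_1$.

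Let $W_T(t)=t^{2\gamma+3r}\mathcal E_T(t)$. For $t_1\le t\le T$, inequality (7) and $t^{-r}\ge T^{-r}$ give
$$
\dot W_T(t)\le-\frac K{T^r}\,W_T(t)+C(T-t)^2 .
$$
Multiplying by $e^{-K(T-t)/T^r}$ and integrating over $[t_1,T]$, we obtain
$$
W_T(T)\le W_T(t_1)+C\int_0^{+\infty}\tau^2e^{-K\tau/T^r}\,d\tau=W_T(t_1)+\frac{2C}{K^3}\,T^{3r}.
$$
The term $W_T(t_1)$ has a finite limit as $T\to+\infty$, because $z_T\to z^*$ and both $f$ and $\nabla f$ are continuous. Dividing by $T^{2\gamma+3r}$ gives
$$
\mathcal E_T(T)=\mathcal O(T^{-2\gamma}).
$$
At $t=T$, the first equation in (3) shows that
$$
\Delta(T)=f(x(T))-f(x_T)+\langle A^*\lambda_T+\epsilon(T)x_T,\ u\rangle+\frac{\epsilon(T)}2\|u\|^2=G. \tag{11}
$$
Hence (9) follows from (6). Since $\gamma>0$ and $z_t\to z^*$, the trajectory converges strongly to $z^*$.

It remains to prove (10). By (3) and (9),
$$
Ax(t)-b=A(x(t)-x_t)+\epsilon(t)\lambda_t=\mathcal O(t^{-\gamma}+t^{-p}). \tag{12}
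$$
From $\Gamma(t)\ge0$, the convexity of $f$ and Lemma 2.1, we get
$$
-\langle\lambda^*,Ax(t)-b\rangle\le f(x(t))-f(x^*)\le\langle\nabla f(x(t)),\ x(t)-x_t\rangle+\frac{\epsilon(t)}2\|x^*\|^2 .
$$
As $\nabla f(x(t))\to\nabla f(x^*)$, both outer expressions are $\mathcal O(t^{-\gamma}+t^{-p})$. This bounds the objective residual, and with it $\Gamma(t)=f(x(t))-f(x^*)+\langle\lambda^*,Ax(t)-b\rangle$. ∎

To recover the statements of [9], we only have to compare exponents.

**Corollary 3.1** ([9, Theorem 3.1]). *Let Assumption 2.1 hold with $p<1-q$, and let $p-q-1<s<1-3q$. Then every solution of (2) converges strongly to $(x^*,\lambda^*)$ and satisfies the following estimates.*

*(i) If $s<\frac{p-3q-1}2$, then*
$$
\|x(t)-x_t\|^2+\|\lambda(t)-\lambda_t\|^2=\mathcal O\big(t^{-2(1+s+q-p)}\big),\qquad \|\dot x(t)\|^2=\mathcal O\big(t^{-2(1+s+2q-p)}\big),
$$
$$
\|Ax(t)-b\|=\mathcal O\big(t^{-p}+t^{-(1+s+q-p)}\big).
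$$
*If in addition $s>\frac{2p-2-4q}3$, then*
$$
\Delta(t)=\mathcal O\big(t^{-(4q+3s-2p+2)}\big),\qquad \Gamma(t)+|f(x(t))-f(x^*)|=\mathcal O\big(t^{-p}+t^{-(4q+3s-2p+2)}\big).
$$

*(ii) If $s\ge\frac{p-3q-1}2$, then, with $\kappa=1-2q-s-r$,*
$$
\|x(t)-x_t\|^2+\|\lambda(t)-\lambda_t\|^2=\mathcal O(t^{-\kappa}),\qquad \|\dot x(t)\|^2=\mathcal O\big(t^{-(1-s-r)}\big),\qquad \Delta(t)=\mathcal O\big(t^{-(1-r)}\big),
$$
$$
\|Ax(t)-b\|+|f(x(t))-f(x^*)|+\Gamma(t)=\mathcal O\big(t^{-p}+t^{-\kappa/2}\big).
$$

*Proof.* Theorem 3.1 applies, since $1-3q<1+p-3q$.

(i) Here $s<\frac{p-3q-1}2<p-2q$, so $r=p-q-s$ and $\gamma=1+s+q-p$. Furthermore,
$$
4q+3s-2p+2=2\gamma+2q+s=\gamma+(2s+3q+1-p)<\gamma .
$$
All the assertions now follow from (9) and (10).

(ii) By (5),
$$
2\gamma-\kappa=1+2p-s-3r=\min\{1+2p-3q-s,\ 2s+3q+1-p\}\ge0. \tag{13}
$$
Thus (9) and (10) hold with $\kappa/2$ in place of $\gamma$, which is the assertion. ∎

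The next corollary contains the two remaining theorems of [9].

**Corollary 3.2.** *Let Assumption 2.1 hold with $p<1-q$, and let $(x,\lambda)$ be a solution of (2).*

*(i) If $p-2q<s<1-3q$, then the left-hand side of (10) is $\mathcal O(t^{-p})$, and $\|x(t)-x_t\|^2=\mathcal O\big(t^{-(1+p-q)}\big)$.*

*(ii) If $-2q<s\le p-2q$, then the left-hand side of (10) is $\mathcal O\big(t^{-(2q+s)}\big)$.*

*Proof.* (i) Here $\gamma=1+p-3q-s>p$, so (10) gives the first claim. By (11), $\frac{\epsilon(t)}2\|x(t)-x_t\|^2\le\Delta(t)$. The second claim then follows from (9), because $2\gamma+2q+s-p=\gamma+1-q>1+p-q$.

(ii) Here $\gamma=1+q+s-p>2q+s>0$ and $p\ge2q+s$, so (10) gives the claim. ∎

Part (i) strengthens [9, Theorem 3.2], where the two bounds are $\mathcal O(t^{-p}+t^{-(1-p-q)/2})$ and $\mathcal O(t^{-(1-p-q)})$. Part (ii) is [9, Theorem 3.3], which is proved there by means of three further lemmas [9, Lemmas 2.3, 2.4 and 3.2].

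**Remark 3.1.** With a moving center, the derivative of the energy in [9, Lemma 3.1] contains four cross terms in $\dot x_t$ and $\dot\lambda_t$, each of which needs its own Young inequality. One of them is $\theta^2t^{2q+s}\langle A(x(t)-x_t),\dot\lambda_t\rangle$. Absorbing it uses $p<1-q$ and leaves an error of order $t^{2q+s-1}$, which determines the rates in Corollary 3.1(ii) and the bound $s<1-3q$. With a fixed center, none of these terms appears, and the only forcing term is $P$. This explains the gain in (13), which is strict for $\frac{p-3q-1}2<s<1-3q$.

**Remark 3.2.** If $2p-q-1<s<1-3q$, then $\gamma>p$, and (9) and (12) give
$$
\lim_{t\to+\infty}t^p\big(Ax(t)-b\big)=c\lambda^* .
$$
In this range, the feasibility violation therefore has exact order $t^{-p}$ whenever $\lambda^*\ne0$.

## 4. Conclusion

The three convergence theorems of [9] all follow from the single estimate $\mathcal E_T(T)=\mathcal O(T^{-2\gamma})$ for an energy centered at the terminal regularized saddle point. The only properties of the regularization path that enter its proof are the defining equations, boundedness and convergence. The estimate gives strong convergence to the minimal norm primal-dual solution for every $p>0$ and $p-q-1<s<1+p-3q$.

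## References

[1] Polyak BT. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. 1964;4(5):1–17.

[2] Su W, Boyd S, Candès EJ. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. 2016;17(153):1–43.

[3] Attouch H, Czarnecki MO. Asymptotic control and stabilization of nonlinear oscillators with non-isolated equilibria. J. Differential Equations. 2002;179(1):278–310.

[4] Attouch H, Balhag A, Chbani Z, Riahi H. Damped inertial dynamics with vanishing Tikhonov regularization: strong asymptotic convergence towards the minimum norm solution. J. Differential Equations. 2022;311:29–58.

[5] László SC. On the strong convergence of the trajectories of a Tikhonov regularized second order dynamical system with asymptotically vanishing damping. J. Differential Equations. 2023;362:355–381.

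[6] Zeng X, Lei J, Chen J. Dynamical primal-dual Nesterov accelerated method and its application to network optimization. IEEE Trans. Automat. Control. 2023;68(3):1760–1767.

[7] He X, Hu R, Fang YP. "Second-order primal" + "first-order dual" dynamical systems with time scaling for linear equality constrained convex optimization problems. IEEE Trans. Automat. Control. 2022;67(8):4377–4383.

[8] Chbani Z, Riahi H, Battahi F. On the simultaneous convergence of values and trajectories of continuous inertial dynamics with Tikhonov regularization to solve convex minimization with affine constraints. Preprint hal-04511296 (2024).

[9] Zhu TT, Hu R, Fang YP. Strong asymptotic convergence of a slowly damped inertial primal-dual dynamical system controlled by a Tikhonov regularization term. Preprint arXiv:2406.08836 (2024).

[10] Ma YX, Li HL, Xiao YB. Strong convergence of a slowly damped primal-dual dynamical system with general time-scaling, Tikhonov regularization and implicit Hessian damping. Preprint arXiv:2611.01538 (2026).

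[11] Li HL, Xiao YB. Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions. Preprint arXiv:2609.06420 (2026).

[12] Li HL, He X, Xiao YB. Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm. Preprint arXiv:2612.10930 (2026).

[13] Alber Y, Ryazantseva I. Nonlinear Ill-posed Problems of Monotone Type. Dordrecht: Springer; 2006.

[14] Bauschke HH, Combettes PL. Convex Analysis and Monotone Operator Theory in Hilbert Spaces. 2nd ed. Cham: Springer; 2017.
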